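\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\PSpace}{\textup{\textsc{PSpace}}\xspace}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\NExpTime}{\textup{\textsc{NExpTime}}\xspace}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\ELQ}{\ensuremath{\mathcal{ELQ}_1}\xspace}
\newcommand{\HALC}{\ensuremath{\textsl{Horn-}\mathcal{ALC}}\xspace}
\newcommand{\HOI}{\ensuremath{\textsl{Horn-}\mathcal{ALCHOI}}\xspace}
\newcommand{\HOIQ}{\ensuremath{\textsl{Horn-}\mathcal{ALCHOIQ}}\xspace}
\newcommand{\Dsk}{\ensuremath{\mathfrak{D}_{\mathsf{sk}}}\xspace}
\newcommand{\OP}{\mathsf{OP}_{\mathsf{sk}}}
\newcommand{\m}{\mathfrak{m}}
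\newcommand{\ms}{\m_{\mathsf{s}}}
\newcommand{\mt}{\m_{\mathsf{t}}}
\newcommand{\md}{\m_{\mathsf{d}}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\MP}{\textup{(\textbf{MP})}\xspace}
\newcommand{\EQ}{\textup{(\textbf{E})}\xspace}
\newcommand{\CJ}{\textup{(\textbf{C})}\xspace}
\newcommand{\GN}{\textup{(\textbf{G})}\xspace}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Paid}{\mathsf{Paid}}
\newcommand{\both}{\mathsf{both}}
\newcommand{\atmost}{{\leq}1\,}

\begin{document}
\title{Finding Small Proofs over Universal Models:\\ Tight Bounds for Nominals and Number Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An answer to an ontology-mediated query can be explained by a proof that retraces the construction of a universal model. Alrabbaa, Borgwardt, Koopmann, and Kovtunova studied the problem of deciding whether there is such a proof whose size, tree size, or domain size is within a bound given in binary. For normalized \HOI ontologies, they obtained the upper bounds \ExpTime, \PSpace, and \NExpTime, respectively, and they left number restrictions open. We determine the combined complexity in both settings. For all three measures, the problem is \PSpace-complete for \HOI and \NExpTime-complete for \HOIQ. The latter lower bound already holds for instance queries and \EL with qualified at-most-one restrictions, even when proofs are measured by their tree size.
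\end{abstract}

\section{Introduction}

Ontologies written in description logics (DLs)~\cite{BHLS} allow a query to return answers that the data only contains implicitly. In \emph{Horn} DLs, these answers can be read off a single \emph{universal model}, which is built by applying the axioms to the data as rules. Entailment of conjunctive queries (CQs) is \ExpTime-complete for \HALC~\cite{KRH}. It remains so for \HOIQ, which adds role inclusions, nominals, inverse roles, and number restrictions~\cite{ORS}.

Implicit answers call for explanations. These may be minimal sets of facts that yield the answer~\cite{CLMV}, or step-by-step proofs~\cite{BCR,IKM}. The complexity of finding \emph{small} proofs was investigated by Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova~\cite{LPAR,CADE}. For calculi that generate exponentially many sentences of polynomial length, the problem with a binary bound is \NExpTime-complete for proof size and \PSpace-complete for the size of the proof unraveled into a tree. A similar gap is known for ground equational reasoning. There, minimizing the set of equations used is NP-complete~\cite{FFW}, whereas tree size can be minimized in polynomial time~\cite{Flatt}.

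The work closest to ours is by Alrabbaa, Borgwardt, Koopmann, and Kovtunova~\cite{ABKK}, extending~\cite{DL22}. Their deriver \Dsk proves a CQ by deriving ground atoms over Skolem terms. Besides size and tree size, they consider the \emph{domain size}, which counts the terms in a proof. Their upper bounds for \HOI are listed in Table~\ref{tab:results}. The \ExpTime procedure exploits that inferences act locally in the tree of Skolem terms. They exclude number restrictions because this property is then lost.

\begin{example}
Take the fact $A(a)$ and the Skolemized rules
\[
A(x)\to r(x,f(x))\land A(f(x)),\quad A(x)\to r(x,g(x))\land B(g(x)),\quad B(x)\to A(x),
\]
and let every instance of $A$ have at most one $r$-successor in $A$. We first derive $f(a)=g(a)$. This turns $r(g(a),g(g(a)))$ into $r(f(a),g(g(a)))$, which yields $f(f(a))=g(g(a))$. Continuing in this way, we obtain equalities $f^i(a)=g^i(a)$ between terms that are arbitrarily far apart.
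\end{example}

\begin{table}[t]
\centering
\caption{Combined complexity of $\OP(\Lg,\m)$, with the bound in binary.}
\label{tab:results}
\small
\begin{tabular}{lccc}
\toprule
 & Known~\cite[Th.\,13,\,14]{ABKK} & \multicolumn{2}{c}{Theorem~\ref{th:main}}\\
Measure & \HOI & \HOI & \ELQ to \HOIQ\\
\midrule
Domain size & in \NExpTime & \PSpace-c & \NExpTime-c\\
Size & in \ExpTime & \PSpace-c & \NExpTime-c\\
Tree size & in \PSpace & \PSpace-c & \NExpTime-c\\
\bottomrule
\end{tabular}
\end{table}

We settle the complexity with and without number restrictions. As in~\cite{ABKK}, ontologies are normalized and the bound is binary. An equality may be applied in either direction, to one or both arguments of an atom (see Section~\ref{sec:deriver}).

For \HOI, we lower the bounds for size and domain size to \PSpace, which is optimal. The obstacle is that nominals also produce atoms over distant terms. We show that, in some optimal proof, polynomially many terms suffice to cover all such atoms.

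With number restrictions, all three problems become \NExpTime-complete, even without nominals, inverse roles, role inclusions, and value restrictions. Hence, unless $\ExpTime=\NExpTime$, neither the \ExpTime bound nor the \PSpace bound of~\cite{ABKK} extends to \HOIQ, and finding a small proof is harder than answering the query. In contrast to the settings of~\cite{CADE,Flatt}, passing to tree size does not help.

The main text explains the ideas, and the appendix contains the full proofs.

\section{Preliminaries}

\paragraph{Logics.}
We use concept names $A,B,C$, constants $a,b$, and roles $R$ of the form $r$ or $r^-$, where $r$ is a role name and $r^-(x,y)$ stands for $r(y,x)$. A \HOIQ \emph{TBox} is a finite set of rules in the following normal form~\cite{ORS,CDK}.
\begin{center}
\begin{tabular}{rll}
(i) & $A\sqsubseteq B$ & $A(x)\to B(x)$\\
(ii) & $A\sqcap B\sqsubseteq C$ & $A(x)\land B(x)\to C(x)$\\
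(iii) & $\exists R.A\sqsubseteq B$ & $R(x,y)\land A(y)\to B(x)$\\
(iv) & $A\sqsubseteq\exists R.B$ & $A(x)\to\exists y.\,R(x,y)\land B(y)$\\
(v) & $A\sqsubseteq\forall R.B$ & $A(x)\land R(x,y)\to B(y)$\\
(vi) & $A\sqsubseteq\{a\}$ & $A(x)\to x=a$\\
(vii) & $R_1\sqsubseteq R_2$ & $R_1(x,y)\to R_2(x,y)$\\
(viii) & $A\sqsubseteq\atmost R.B$ & $A(x)\land R(x,y)\land B(y)\land R(x,z)\land B(z)\to y=z$
\end{tabular}
\end{center}
\HOI allows (i)--(vii). The following fragments have no inverse roles: \HALC allows (i)--(v), \EL allows (i)--(iv), and we write \ELQ for \EL extended by~(viii). \emph{Skolemization} turns each rule (iv) into $A(x)\to R(x,f(x))\land B(f(x))$, with its own function symbol~$f$. Ground terms other than constants are called \emph{Skolem terms}.

\paragraph{Query Answering.}
A \emph{knowledge base} (KB) $\K$ consists of a TBox and a finite set of \emph{facts} $A(a)$ and $r(a,b)$, the \emph{ABox}. We write $\sig(\K)$ for the set of its predicates and constants. Since the answer to be explained is fixed, a \emph{CQ} $\q$ is an existentially closed conjunction of concept and role atoms. An \emph{instance query} has the form $A(a)$.

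\paragraph{Proofs.}
A \emph{proof} $\p$ of $\q$ is a finite acyclic hypergraph whose vertices are labeled by sentences and whose hyperedges are inferences~\cite{LPAR,ABKK}. Every vertex is the conclusion of at most one inference, the leaves are labeled by facts and Skolemized rules of $\K$, and the only sink is labeled by~$\q$. The \emph{size} $\ms(\p)$ is the number of vertices. The \emph{tree size} $\mt(\p)$ is the size of the unraveling of $\p$ into a tree. The \emph{domain size} $\md(\p)$ is the number of ground terms in~$\p$.

\section{The Deriver and Its Use of Equality}\label{sec:deriver}

The deriver \Dsk of~\cite{ABKK} admits four kinds of inferences.
\begin{itemize}
\item[\MP] From a Skolemized rule and the atoms of a ground instance of its body, infer one atom of the corresponding instance of its head.
\item[\EQ] From a ground atom $\alpha$ and the \emph{side premise} $t_1=t_2$, infer the result of replacing the argument $t_1$ of $\alpha$ by $t_2$. Equalities are symmetric, and proper subterms are not replaced.
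\item[\CJ] From ground atoms, infer their conjunction.
\item[\GN] From a ground conjunction $\phi(\vec t\,)$, infer $\exists\vec x.\,\phi(\vec x)$.
\end{itemize}

\begin{remark}\upshape
Since we count vertices exactly, we fix three details.
\begin{itemize}
\item[(a)] If both arguments of $\alpha$ are $t_1$, then \EQ may replace one or both. Replacing just one is needed for completeness, as $r(a,b)$ could otherwise not be obtained from $r(a,a)$ and $a=b$.
\item[(b)] We use \EQ in both directions. The appendix of~\cite{ABKK} assumes that an equality $t=a$ is only used to replace $t$ by $a$, but this can change the optimum. For the KB $\{A(a),\ A\sqsubseteq\exists r.B,\ B\sqsubseteq\{a\}\}$, the query $\exists x.\,A(x)\land B(x)\land r(a,x)$ has a proof of size~9 that derives $A(f(a))$. Under the restriction, one has to derive both $B(a)$ and $r(a,a)$, which requires size~10.
\item[(c)] As in~\cite{ABKK}, $\bot$ does not occur. Since no inference is specific to $\top$, we treat it like any other concept name. Our reductions do not use it.
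\end{itemize}
\end{remark}

We will use the following observations throughout. For each measure, some optimal proof has no repeated labels~\cite[Lemma~1]{ABKK}. Such a proof derives the atoms of a ground instance of $\q$, its \emph{match}, by \MP and \EQ. It then ends with $j_\q\le 2$ inferences by \CJ and \GN, where $j_\q$ depends only on~$\q$. We only consider proofs that end in this way.

A term $f(t)$ is first introduced by a rule (iv) from an atom $A(t)$. The arguments of the ground atoms of a proof are therefore closed under subterms, and
\begin{equation}\label{eq:measures}
\md(\p)\le 2\,\ms(\p)\le 2\,\mt(\p).
\end{equation}
Moreover, $\p$ contains at most $(|\sig(\K)|+1)\cdot\md(\p)^2$ distinct ground atoms.

\section{The Complexity of Finding Good Proofs}

Let $\Lg$ be a logic and $\m\in\{\ms,\mt,\md\}$. An instance of $\OP(\Lg,\m)$ consists of an $\Lg$-KB $\K$, a CQ $\q$ with $\K\models\q$, and a number $n$ in binary. The question is whether $\q$ has a proof $\p$ in \Dsk with $\m(\p)\le n$. All our results concern combined complexity.

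\begin{theorem}\label{th:main}
Let $\m\in\{\ms,\mt,\md\}$. Then $\OP(\Lg,\m)$ is
\begin{enumerate}
\item \PSpace-complete for every $\Lg$ between \HALC and \HOI,
\item \NExpTime-complete for every $\Lg$ between \ELQ and \HOIQ.
\end{enumerate}
The lower bounds already hold for instance queries.
\end{theorem}

Membership in \NExpTime follows as in~\cite[Theorem~13]{ABKK}. By~\eqref{eq:measures}, a proof of measure at most $n$ has at most $2n$ terms, and hence only terms of depth at most $2n$. If no label is repeated, it can be guessed and checked in exponential time. The remaining claims are Theorems~\ref{th:pspace}--\ref{th:tree} below.

\subsection{Finding Good Proofs with Nominals}

We start by describing how far an optimal proof has to deviate from the tree structure of its terms.

\begin{definition}
Let $H$ be a set of ground terms, called \emph{hubs}. An atom is \emph{$H$-local} if its arguments outside $H$ belong to some set $\{t,f(t)\}$. A proof is \emph{$H$-local} if all its ground atoms are $H$-local and $H$ contains its constants and the arguments of its match.
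\end{definition}

Without number restrictions, every Skolem term that occurs in an equality is equal to a constant. Information can thus be rerouted through the constants. This preserves the domain size, but it can increase the size, as the remark above suggests. However, the added cost is polynomial, and rerouting saves one vertex for every inference that would require a new hub. A proof of minimal size can therefore contain only polynomially many such inferences. For tree size, we instead reorder the equality inferences at no cost.

\begin{lemma}\label{lem:local}
Let $\K$ be a \HOI KB, $\K\models\q$, and $\m\in\{\ms,\mt,\md\}$. Then some $\m$-minimal proof of $\q$ is $H$-local for a set $H$ of $O(|\sig(\K)|^3+|\q|)$ of its terms.
\end{lemma}

A local proof can be verified along the tree of its terms, looking at one term, its parent, and the hubs at a time. Hubs may have exponential depth, so we refer to them by numbers and locate them during the traversal. Visiting the largest subtree last keeps the recursion shallow. This way of saving space is standard; compare~\cite{Ruzzo} and the tree size bound in~\cite{CADE}.

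\begin{theorem}\label{th:pspace}
For $\m\in\{\ms,\mt,\md\}$, $\OP(\HOI,\m)$ is in \PSpace.
\end{theorem}

The matching lower bound is a routine combination of the encoding of quantified Boolean formulas in~\cite[Theorem~16]{CADE} with the padding technique of~\cite{CADE,ABKK}.

\begin{theorem}\label{th:qbf}
For $\m\in\{\ms,\mt,\md\}$, $\OP(\HALC,\m)$ is \PSpace-hard, even for instance queries.
\end{theorem}

\subsection{Finding Good Proofs with Number Restrictions}

Both of the remaining reductions start from the problem of tiling an exponentially large square. For size and domain size, we force the proof to proceed in two phases. In the first phase, every cell of the square chooses a tile and pays a high price for certain leaves in its own subtree of terms. Only afterwards does it become possible to equate the subtrees of different cells. The second phase needs every leaf of the merged subtree to be paid for. The bound leaves no room for further payments, so the choices of the first phase have to fit together.

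\begin{theorem}\label{th:size}
For $\m\in\{\ms,\md\}$, $\OP(\ELQ,\m)$ is \NExpTime-hard, even for instance queries and ABoxes with one fact.
\end{theorem}

This reduction depends on reusing expensive subproofs, which brings no advantage for tree size. For that measure, we encode each row of the tiling by a single Skolem term. An equality between two rows is derived symbol by symbol, which checks the vertical constraints, and it starts from an expensive equality between two constants. On top of the rows we put $k$ further levels of function symbols, each of which doubles the number of equalities needed.

All terms of the same length and level may well be equal in the universal model, so only the cost can distinguish tilings from other derivations. We bound this cost from below by a metric on rows. It shows that $2^k$ expensive equalities suffice only if there is a tiling with $2^k+1$ rows.

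\begin{theorem}\label{th:tree}
$\OP(\ELQ,\mt)$ is \NExpTime-hard, even for instance queries and a fixed ABox.
\end{theorem}

\section{Conclusion}

Among the extensions of \HALC by role inclusions, nominals, inverse roles, and qualified at-most-one restrictions, the last feature alone determines the complexity of finding small proofs in \Dsk. The problem is \PSpace-complete without it and \NExpTime-complete with it, for each of the three measures. Query entailment is \ExpTime-complete in all of these logics. Our reductions use the qualification in~(viii), and we have not settled the case of plain functional roles. We also leave open whether Theorem~\ref{th:pspace} extends to transitive roles, which relate distant terms without involving any constants.

\appendix
\section{Proof Details}

\subsection{Finding Good Proofs with Nominals}

All KBs in this subsection are in \HOI. Call an atom \emph{global} if its arguments are constants. There are at most $z:=(|\sig(\K)|+1)^3$ global atoms. For a proof $\p$, let $H_0$ consist of its constants and the arguments of its match. An atom of $\p$ is \emph{exceptional} if it is concluded by \EQ and is either an equality, or a role atom obtained by replacing a constant.

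\begin{lemma}\label{lem:reroute}
Let $\p$ be a proof without repeated labels that has $x$ exceptional atoms. Then there is an $H_0$-local proof $\p'$ of the same query that uses only terms of $\p$ and satisfies $\ms(\p')\le\ms(\p)-x+z+4|\q|$.
\end{lemma}

\begin{proof}
We process the ground atoms of $\p$ in a topological order and build a set $S$ of derived atoms. After every addition, we close $S$ under all inferences by \MP and \EQ that have a global conclusion and use only rules of~$\p$. Over the whole construction, these closures add at most $z$ atoms. For constants, write $a\approx b$ if they are identical or $a=b$ is in $S$. By closure, $\approx$ is an equivalence relation.

Consider the first equality that contains a given Skolem term $t$. It is not concluded by \EQ, since both premises would be equalities and one of them would contain~$t$. It thus comes from (vi) and has the form $t=\nu(t)$ for a constant $\nu(t)$. We call $t$ \emph{named} once this atom has been processed. Constants are always named, with $\nu(a):=a$. We maintain the following invariant for the processed atoms.
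\begin{itemize}
\item[(a)] Concept atoms and conclusions of (vi) are in $S$.
\item[(b)] For each equality $s=t$, we have $\nu(s)\approx\nu(t)$.
\item[(c)] Each role atom $R(s_1,s_2)$ has a \emph{shadow} $R(s_1^*,s_2^*)\in S$. For $i=1,2$, either $s_i^*$ is the Skolem term $s_i$, or $s_i$ is named and $s_i^*$ is a constant with $s_i^*\approx\nu(s_i)$.
\end{itemize}
If $t$ is named and $a\approx\nu(t)$, then (a) and closure give:
\begin{itemize}
\item[($*$)] If $A(t)\in S$, then $A(a)\in S$. If $A(a)\in S$, then $A(\nu(t))\in S$, so $A(t)$ can be added with at most one inference.
\end{itemize}

We distinguish how the next atom is obtained in $\p$.
\begin{itemize}
\item Facts and conclusions of (i), (ii), (iv), and (vi) can be added by~(a). Role atoms among them are their own shadows. For a conclusion $t=a$ of (vi), closure yields $\nu(t)\approx a$.
\item For (vii), we apply the same rule to the shadow of the premise.
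\item An application of (iii) or (v) can be written, using inverse roles, as inferring $B(s)$ from $R(s,t)$ and $A(t)$. Let $R(s^*,t^*)$ be the shadow. By (a) and ($*$), $A(t^*)\in S$, so the rule yields $B(s^*)$. Either this is $B(s)$, or it is global and we add $B(s)$ by~($*$).
\item A concept atom concluded by \EQ is added by (b) and~($*$).
\item For an equality concluded by \EQ, we add nothing. Condition (b) holds because $\approx$ is an equivalence relation.
\item Suppose that \EQ replaces $t_1$ by $t_2$ in a role atom. Both terms are named, and $\nu(t_1)\approx\nu(t_2)$. We start from the shadow of the premise. At replaced positions where it has a constant, we keep this constant. At the other replaced positions it has the Skolem term $t_1$, which we change to $\nu(t_1)$ with one inference. If $t_1$ is a constant, nothing is added.
\end{itemize}
Apart from closure, we have added at most one atom per atom of $\p$, and none for exceptional atoms. Every binary atom in $S$ has a constant argument or has arguments $t,f(t)$.

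The concept atoms of the match are now in $S$. Each role atom $R(s,t)$ of the match is obtained from its shadow along
\[
R(s^*,t^*),\quad R(\nu(s),t^*),\quad R(s,t^*),\quad R(s,\nu(t)),\quad R(s,t),
\]
where we skip trivial steps and the steps for an argument that is already correct. Each new atom has an argument in $H_0$. We append the final inferences of $\p$ and delete all vertices that do not lead to the sink.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Hubs that do not occur in a proof can always be dropped. For $\md$, the claim is thus immediate from Lemma~\ref{lem:reroute}.

For $\ms$, let $\p$ be a minimal proof without repeated labels. By Lemma~\ref{lem:reroute} and minimality, it has at most $z+4|\q|$ exceptional atoms. Let $H$ consist of $H_0$ and the arguments of these atoms. We show by induction that $\p$ itself is $H$-local. Every equality is exceptional or comes from (vi), and so has an argument in~$H$. Facts and conclusions of (iv) are local, and (vii) preserves locality. Now suppose that \EQ replaces $t_1$ by $t_2$ in a role atom. If the conclusion or the side premise is exceptional, then $t_2\in H$. Otherwise, $t_1$ is not a constant and the side premise comes from (vi), so $t_2$ is a constant. In both cases, the conclusion has an argument in~$H$.

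For $\mt$, we take a tree-shaped proof of minimal size and make it $H_0$-local in three steps, none of which changes the number of vertices. By minimality, the two terms of a side premise are always distinct.

\emph{Step 1.} Suppose that a side premise $s=t$ is itself concluded by \EQ. Its premises are then $s=u$ and $u=t$ for some $u$. Instead of replacing $s$ by $t$, we replace $s$ by $u$ and then $u$ by $t$, at the same positions. This decreases the sum of the sizes of the subproofs of all side premises. Hence we eventually reach a proof in which all side premises come from~(vi). No other equalities remain, since an equality can only serve as a side premise or to derive another equality. Now every application of \EQ replaces a constant or inserts one.

\emph{Step 2.} The role atoms form \emph{chains}. A chain starts with a fact or a conclusion of (iv), continues by (vii) and \EQ, and ends with an atom of the match or a premise of (iii) or~(v). Using inverse roles, we write its atoms so that (vii) does not swap arguments. We move the applications of (vii) to the start of the chain, which is possible since they commute with \EQ.

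A step that replaces both arguments leads from some $R(u,u)$ to $R(u',u')$. Such steps cut the rest of the chain into possibly empty \emph{runs} of steps that replace one argument. During a run, each argument goes through a sequence of terms, its \emph{walk}. The steps of the two walks can be interleaved arbitrarily.

Suppose that the last run of a chain leads from $R(s_0,t_0)$ to $R(s,t)$, and that this atom is used with $A(t)$ to infer $B(s)$; the case with $s$ and $t$ exchanged is symmetric. We delete the run and use its side premises as follows. We move $A(t)$ backwards along the second walk to get $A(t_0)$, infer $B(s_0)$, and move this atom along the first walk to get $B(s)$. After this has been done for all chains, every run starts and ends with an $H_0$-local atom.

\emph{Step 3.} If a Skolem term $u$ occurs in the interior of a walk, then its neighbors in the walk are constants $a$ and $b$. We derive $a=b$ from the side premises $a=u$ and $u=b$, and replace $a$ by $b$ in one step. Afterwards, all interior terms of walks are constants, and each step still involves a constant.

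Consider a run. If its first walk has no steps, then all its interior atoms have a constant as second argument. Otherwise, we advance the first walk to its first constant, perform the entire second walk, and then finish the first. In this order, all interior atoms have a constant as first argument. Since every equality also has a constant argument, the proof is $H_0$-local.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pspace}]
\emph{Weighted atoms.} We represent a proof by a set $S$ of ground atoms that contains a match, together with positive integer weights $w(\alpha)$. Every $\alpha\in S$ needs a \emph{justification}: it is a fact, or it is the conclusion of an inference by \MP or \EQ whose atomic premises are in $S$ and have smaller weights. For $\mt$, we further require that $w(\alpha)$ exceeds the sum of the weights of the premises, where a rule has weight~1.

Every proof gives such a representation. For $\ms$ and $\md$, we number the distinct atoms by their first occurrence in a topological order. For $\mt$, we take the least tree size of a subproof of~$\alpha$. Conversely, the justifications are acyclic and yield a proof. Its measure is at most the following \emph{value} of the representation:
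\begin{itemize}
\item for $\md$, the number of terms;
\item for $\ms$, the number of rules used plus $|S|+j_\q$;
\item for $\mt$, the sum of the weights of the atoms in the match, with multiplicities, plus $j_\q$.
\end{itemize}
By Lemma~\ref{lem:local} and~\eqref{eq:measures}, it suffices to look for a representation of value at most $n$ that has at most $2n$ terms and is $H$-local for a set $H$ of polynomial cardinality. Its weights need only polynomially many bits.

\emph{Bags.} Arrange the terms in a tree. It has an auxiliary root whose children are the constants, and the children of $t$ are the terms $f(t)$. The \emph{bag} of $f(t)$ is $H\cup\{t,f(t)\}$, and all other nodes have the bag~$H$. Every atom of $S$ is \emph{owned} by the unique topmost node whose bag contains its arguments.

The terms of each inference lie in one bag. For (iv), we take the bag of the new term. For the other rules, all terms are arguments of a single atom of the inference. An application of \EQ involves at most three terms, any two of which occur together in one of its three atoms. Those outside $H$ are thus pairwise adjacent in the tree, and so belong to a set $\{t,f(t)\}$. We can therefore assign each justification to a node whose bag contains its terms.

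\emph{Records.} We describe the members of a bag symbolically: constants by their names, other hubs by numbers, and the at most two remaining terms by the symbols \emph{self} and \emph{parent}. The \emph{record} of a node $v$ lists:
\begin{enumerate}
\item the outermost symbol of $v$, and which hubs, if any, $v$ and its parent are;
\item the atoms of $S$ over the bag of $v$ with their weights, and the justifications assigned to $v$, at most one per atom;
\item for the subtree rooted in $v$: the hubs among its nodes, those atoms from item~2 that are justified in it, the rules used in it, the number of its nodes, and the number of atoms they own.
\end{enumerate}
Records have polynomial size. A finite tree of records is \emph{valid} if the following conditions hold at each node $v$.
\begin{itemize}
\item The children of $v$ carry distinct symbols, which are constants if $v$ is the root and function symbols otherwise. A node with constant $a$ is the hub~$a$.
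\item The children agree with $v$ on which hub $v$ is, and on the weighted atoms over $H\cup\{v\}$.
\item The justifications at $v$ are correct. Here, (iv) may only lead from the parent of $v$ to $v$, with the function symbol of~$v$.
\item Item~3 results from items 1 and 2 and the records of the children by the evident unions and sums. The union of the hubs is disjoint.
\item Every atom owned by $v$ is justified in the subtree of~$v$.
\item If $v$ is the root, then its subtree contains all hubs and at most $2n+1$ nodes, and its atoms contain a match for which the value is at most~$n$.
\end{itemize}
A representation as above yields a valid tree. Conversely, the paths of a valid tree spell out distinct terms, and every hub is identified with exactly one of them, distinct hubs with distinct terms. A term that is not a hub occurs only in its own bag and those of its children. By the agreement condition, the records thus describe a single weighted set $S$. Each of its atoms is justified and is counted once, by its owner. We obtain a representation of value at most~$n$.

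\emph{Space.} The conditions at a node involve only its record and those of its polynomially many children, and can be checked in polynomial space. We guess the names of the hubs and the record of the root. To verify a record, we guess the records of its children, check the conditions, and verify the children recursively. A child with the largest node count is verified last, after the memory of the current call has been released. Every other call at least halves the node count, so at most $\log_2(2n+1)+1$ calls are active at any time. This is a nondeterministic polynomial-space algorithm, and Savitch's theorem completes the proof.
\end{proof}

For the lower bounds, we use a variant of the binary tree construction in~\cite[Lemma~4]{ABKK}. Given concept names $A,P$ and $m\ge1$, the \emph{gadget} $\mathcal G_m(A,P)$ consists of the following $5m+3$ rules, where $0\le i<m$, $b\in\{0,1\}$, and all names except $A$ and $P$ are fresh:
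\begin{gather*}
A\sqsubseteq\exists g.G_0,\qquad G_i\sqsubseteq\exists g_b.G_{i+1},\qquad G_m\sqsubseteq D_m,\\
\exists g_b.D_{i+1}\sqsubseteq D_i^b,\qquad D_i^0\sqcap D_i^1\sqsubseteq D_i,\qquad \exists g.D_0\sqsubseteq P.
\end{gather*}
Let $h$ be the Skolem function of the first rule. A term $t$ is \emph{paid} in a proof if the proof contains $D_0(h(t))$.

By induction on proofs, terms containing $h$ occur only in atoms over the fresh names, and never as the first argument of~$g$. In particular, they occur in no equality. A proof of $D_0(h(t))$ must therefore contain $A(t)$ and traverse the full binary tree of depth $m$ below $h(t)$. This tree has $K_{\mathsf d}:=2^{m+1}-1$ terms. The traversal uses two atoms for each node and four more for each inner node, which makes $K_{\mathsf s}:=2^{m+3}-6$ atoms. Different paid terms have disjoint sets of such terms and atoms.

\begin{proof}[Proof of Theorem~\ref{th:qbf}]
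Let $Q_1x_1\dots Q_kx_k.\,\phi$ be a quantified Boolean formula with $\phi$ in negation normal form. We take the fact $L_0(a)$ and, for $1\le i\le k$, $1\le j<i$, and $b,c\in\{0,1\}$, the rules
\[
L_{i-1}\sqsubseteq\exists r_i^b.L_i,\quad L_{i-1}\sqsubseteq\forall r_i^b.X_i^b,\quad X_j^c\sqsubseteq\forall r_i^b.X_j^c,\quad \exists r_i^b.T_i\sqsubseteq T_{i-1}^b.
\]
We add $T_{i-1}^0\sqcap T_{i-1}^1\sqsubseteq T_{i-1}$ if $Q_i=\forall$, and both rules $T_{i-1}^b\sqsubseteq T_{i-1}$ otherwise. Using one concept name per subformula, rules (i) and (ii) derive $T_k$ if the assignment given by the $X_j^c$ satisfies~$\phi$.

This KB entails $T_0(a)$ iff the formula is true. In that case, there is a proof of polynomial depth with at most three premises per inference. All three of its measures are then at most $n:=2^p$, for a number $p$ given by a fixed polynomial in the length of the formula. We now add $\mathcal G_{p+1}(L_0,T_0)$, so that $T_0(a)$ is always entailed. If the formula is false, then every proof has a paid term, and all its measures exceed~$n$.
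\end{proof}

\subsection{Finding Good Proofs with Number Restrictions}

An instance of the \emph{tiling problem} consists of a finite set $\Theta$ of tiles, relations $\mathsf H,\mathsf V\subseteq\Theta^2$, a tile $\tau_0$, and a number $k\ge1$ in unary. Let $N:=2^k$. A \emph{solution} is a map $\tau\colon\{0,\dots,N\}^2\to\Theta$ such that $\tau(0,0)=\tau_0$ and, whenever both positions exist,
\[
(\tau(i,j),\tau(i,j+1))\in\mathsf H\qquad\text{and}\qquad(\tau(i,j),\tau(i+1,j))\in\mathsf V.
\]
Deciding whether a solution exists is \NExpTime-complete~\cite{Fuerer,vEB}. The exact side length is immaterial, since the usual encoding of Turing machines works on every sufficiently large square.

\begin{proof}[Proof of Theorem~\ref{th:size}]
\emph{From tilings to covers.} Call the elements of $\{0,\dots,N\}^2$ \emph{cells}. A \emph{slot} is a triple $(p,p',\sigma)$, where the cell $p'$ is the horizontal or vertical successor of the cell $p$ and $\sigma\in\Theta$. For a suitable polynomial length $\ell$, we fix an encoding of the cells and an encoding of the slots by strings in $\{0,1\}^\ell$.

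A \emph{choice} is a triple $\gamma=(\tau,\sigma_h,\sigma_v)\in\Theta^3$. It is \emph{allowed} at the cell $p$ if
\begin{itemize}
\item $\tau=\tau_0$ in case $p=(0,0)$,
\item $(\sigma_h,\tau)\in\mathsf H$ in case $p$ has a horizontal predecessor $p_h$, and
\item $(\sigma_v,\tau)\in\mathsf V$ in case $p$ has a vertical predecessor $p_v$.
\end{itemize}
For an allowed choice, let $S(p,\gamma)\subseteq\{0,1\}^\ell$ consist of all slots $(p,p',\sigma)$ with $\sigma\neq\tau$, and of $(p_h,p,\sigma_h)$ and $(p_v,p,\sigma_v)$ where these exist. For $p=(0,0)$, we also include all strings that encode no slot. If $\gamma$ is not allowed, let $S(p,\gamma):=\{0,1\}^\ell$. For strings $p$ that encode no cell, let $S(p,\gamma):=\emptyset$.

Consider a family of choices $(\gamma_p)_{p\in\{0,1\}^\ell}$. If the choices at all cells are allowed, then each pair of adjacent cells contributes $|\Theta|$ to the sum $\sum_p|S(p,\gamma_p)|$, which therefore equals $2^\ell$. In this case, the sets cover $\{0,1\}^\ell$ iff the tiles $\sigma_h,\sigma_v$ of each cell are the ones chosen by its predecessors. If some choice is not allowed, then the sum exceeds $2^\ell$, since some other cell also has a nonempty set. We conclude:
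\begin{itemize}
\item[($\dagger$)] The sum is always at least $2^\ell$. The tiling problem has a solution iff, for some family, the sum is $2^\ell$ and the sets cover $\{0,1\}^\ell$.
\end{itemize}

\emph{The KB.} The ABox is $\{L_0(a)\}$ and the query is $\Goal(a)$. Let $\both(C)$ abbreviate $\exists r.(B_0\sqcap C)\sqcap\exists r.(B_1\sqcap C)$. For $0\le i<2\ell$, $1\le j\le2\ell$, $b,c\in\{0,1\}$, and all choices $\gamma$, the TBox contains
\begin{gather}
L_i\sqsubseteq\exists r.(B_b\sqcap L_{i+1}\sqcap X_{i+1}^b),\qquad L_i\sqsubseteq\atmost r.B_b,\label{s1}\\
X_j^c\sqsubseteq\exists r.(B_b\sqcap X_j^c),\label{s2}\\
L_{2\ell}\sqcap F_\gamma\sqsubseteq C_\gamma,\qquad \Paid\sqsubseteq C_\gamma,\qquad \both(C_\gamma)\sqsubseteq C_\gamma,\label{s3}\\
L_\ell\sqcap C_\gamma\sqsubseteq C,\qquad \both(C)\sqsubseteq C,\qquad L_0\sqcap C\sqsubseteq M_0,\label{s4}\\
M_i\sqsubseteq\exists r.(B_0\sqcap B_1\sqcap M_{i+1})\quad\text{(only for $i<\ell$)},\label{s5}\\
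\Paid\sqsubseteq Y,\qquad \both(Y)\sqsubseteq Y,\qquad M_0\sqcap Y\sqsubseteq\Goal.\label{s6}
\end{gather}
We normalize these axioms with a fresh name for each occurrence of a complex subconcept. Together with~\eqref{s1}, the axioms~\eqref{s2} simulate value restrictions, an idea known from~\cite{BBL}.

The name $X_j^c$ expresses that bit $j$ of a string $pu$ with $|p|=|u|=\ell$ has value~$c$. For each $\gamma$, we construct a Boolean circuit of polynomial size that tests $u\notin S(p,\gamma)$. We simulate it by rules (i) and (ii), with one concept name per gate and truth value, such that $F_\gamma$ stands for output~1. Finally, we add $\mathcal G_m(L_{2\ell},\Paid)$, where $m$ is fixed below. Rules outside the gadget, and atoms over their predicates or equality, are called \emph{ordinary}.

For $x\in\{0,1\}^{\le2\ell}$, let $t_x$ be the term reached from $a$ by following $x$ with the existential rules in~\eqref{s1}. The query is entailed, since we can derive $\Paid(t_x)$ for all $x$ of length $2\ell$ and then use \eqref{s3}, \eqref{s4}, and~\eqref{s6}.

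\emph{From a solution to a small proof.} Let $(\gamma_p)$ be a family that witnesses a solution according to~($\dagger$). From $X_j^c(t_x)$, axiom~\eqref{s2} creates a sibling of $t_{xb}$. By~\eqref{s1}, this sibling equals $t_{xb}$, so we get $X_j^c(t_{xb})$. Thus all bits of $pu$ are available at $t_{pu}$. If $u\notin S(p,\gamma_p)$, we derive $F_{\gamma_p}(t_{pu})$. Otherwise, we derive $\Paid(t_{pu})$ with the gadget, which happens exactly $2^\ell$ times. Now \eqref{s3} and \eqref{s4} yield $M_0(a)$.

Starting from $w_0:=a$, the axioms~\eqref{s5} create terms $w_1,\dots,w_\ell$. We derive $t_x=w_{|x|}$ for $1\le|x|\le\ell$ by induction. For $|x|=i<\ell$, we have $r(t_x,w_{i+1})$, directly if $i=0$ and by \EQ otherwise, and \eqref{s1} gives $t_{xb}=w_{i+1}$. Hence $t_p=t_{p'}$ is derivable for all distinct $p,p'$ of length~$\ell$. By the same kind of induction, we get $t_{pu}=t_{p'u}$ for all~$u$. Since the sets $S(p,\gamma_p)$ form a cover, \EQ now yields $\Paid(t_{pu})$ for all $p$ and $u$, and \eqref{s6} gives $\Goal(a)$.

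Outside the gadget trees, this proof uses $O(\ell\cdot4^\ell)$ terms. We can thus compute a binary number $R$ of polynomial length, independent of $m$, that bounds the total number of these terms, the ordinary atoms over them, the $2^\ell$ atoms with role $g$, and the ordinary rules. Let $m$ be least with $2^m>R+5m+3$. Let $K$ be $K_{\mathsf s}$ or $K_{\mathsf d}$, according to the measure, and put
\[
n:=(2^\ell+1)K-1.
\]
Without repeated labels, the proof has measure at most $2^\ell K+R+5m+3\le n$.

\emph{From a small proof to a solution.} Let $\p$ have measure at most~$n$. Then at most $2^\ell$ terms are paid in~$\p$. We use the following form of soundness.
\begin{itemize}
\item[($\ddagger$)] Let $\p'$ be a subproof of $\p$. Suppose that an interpretation satisfies $L_0(a)$, the Skolemized ordinary rules of $\p'$, and $\Paid(t)$ for all $t$ paid in~$\p'$. Then it satisfies all ordinary atoms of~$\p'$.
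\end{itemize}
This follows by induction on $\p'$, showing at the same time that $s$ and $t$ have the same value whenever $g(s,h(t))$ occurs.

By~\eqref{s6}, $\p$ contains an $M_0$-atom. Let $\p_0$ be the subproof of the first such atom in a topological order. Then $\p_0$ does not use~\eqref{s5}. We define an interpretation $\mathcal I$ on $\{0,1\}^*$. The constant $a$ is the empty string, and $r$ relates $x$ to $x0$ and $x1$. The names $L_i$, $B_b$, and $X_j^c$ hold for the strings of length $i$, with last bit $b$, and with $j$-th bit $c$, respectively. The Skolem functions of \eqref{s1} and \eqref{s2} append~$b$, and the fresh names for their fillers denote the concepts they abbreviate. We interpret $\Paid$ by the set $Z$ of values of the terms paid in $\p_0$. The remaining names get the least extensions that satisfy \eqref{s3}, \eqref{s4}, \eqref{s6}, and the circuit rules.

By~($\ddagger$), all strings in $Z$ satisfy $L_{2\ell}$, and $M_0$ is nonempty in~$\mathcal I$. By minimality of the extensions, the empty string satisfies $C$, and so every $p\in\{0,1\}^\ell$ satisfies some $C_{\gamma_p}$. Again by minimality,
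\[
\{pu\mid p\in\{0,1\}^\ell,\ u\in S(p,\gamma_p)\}\subseteq Z.
\]
The left side has at least $2^\ell$ elements by~($\dagger$), while at most $2^\ell$ terms are paid in all of~$\p$. Hence the inclusion is an equality, $\sum_p|S(p,\gamma_p)|=2^\ell$, and every term paid in $\p$ is already paid in~$\p_0$.

We define a second interpretation $\mathcal J$. Its domain arises from $\{0,1\}^*$ by overwriting the bits at positions $1,\dots,\ell$ with~$\star$. Again, $a$ is the empty string, $r$ extends a string by one symbol, and $L_i$ holds at length~$i$. The name $B_b$ holds for the strings ending in $b$ or $\star$, and $M_i$ coincides with~$L_i$. At lengths below $\ell$, all Skolem functions append~$\star$. At other lengths, those of \eqref{s1} and \eqref{s2} append $b$, and those of \eqref{s5} are arbitrary. The names $X_j^c$, $C_\gamma$, $C$, and those of the circuits hold everywhere. We interpret $\Paid$ by
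\[
\textstyle\{\star^\ell u\mid u\in\bigcup_pS(p,\gamma_p)\},
\]
which contains the values of all terms paid in~$\p$. The names $Y$ and $\Goal$ get the least extensions satisfying~\eqref{s6}, and fresh names denote the concepts they abbreviate.

Then $\mathcal J$ satisfies all Skolemized ordinary rules, and thus $\Goal(a)$ by~($\ddagger$). By minimality, the empty string satisfies $Y$, and so all strings of length $2\ell$ satisfy $\Paid$. The sets $S(p,\gamma_p)$ therefore cover $\{0,1\}^\ell$, and ($\dagger$) gives a solution.
\end{proof}

The proof of Theorem~\ref{th:tree} needs some preparation.

\paragraph{Corridors.}
We will not be able to prescribe the length of the rows, so we let the tiles enforce a lower bound on it. Equip each tile with a mark from $\{0,1,2\}$, and give $\tau_0$ the mark~0. Restrict $\mathsf V$ so that mark 0 is followed by mark~1, and $\mathsf H$ so that mark 1 is followed by mark~0. From now on, $\Theta,\mathsf H,\mathsf V,\tau_0$ refer to the marked tiles, and $\Theta_{\mathrm{end}}$ is the set of tiles whose mark is not~1.

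A \emph{corridor} is a map $\tau\colon\{0,\dots,N\}\times\{0,\dots,w\}\to\Theta$, for any $w\ge0$, that respects $\mathsf H$, $\mathsf V$, and $\tau_0$, and has $\tau(i,w)\in\Theta_{\mathrm{end}}$ for all~$i$. By induction on $i<N$, a corridor has mark 0 at $(i,i)$ and mark 1 at $(i+1,i)$, so that $i<w$. Thus $w\ge N$, and the corridor contains a solution of the original instance. Conversely, a solution becomes a corridor with $w=N$ if we put mark 0 at all $(i,i)$, mark 1 at all $(i+1,i)$, and mark 2 elsewhere.

\paragraph{Words.}
A \emph{letter} is a triple $(\lambda,\tau,c)$ with a \emph{level} $\lambda\in\{0,\dots,k\}$, a tile $\tau$, and a \emph{color} $c\in\mathbb Z_9$. In addition, we use constants $a_c$ of level 0 and color $c$. A \emph{word} is a constant $a_c$ followed by zero or more letters, subject to the following conditions:
\begin{itemize}
\item $(0,\tau,c)$ may follow $a_c$ if $\tau\in\Theta_{\mathrm{end}}$;
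\item $(0,\sigma,c)$ may follow $(0,\tau,c)$ if $(\sigma,\tau)\in\mathsf H$;
\item $(\lambda+1,\tau,c)$ may follow $(\lambda,\tau,2c)$.
\end{itemize}
No other successions are permitted. Words of level 0 thus spell rows from the last column towards the first. The level and color of a word are those of its last symbol. A word $u$ is \emph{proper} if it is not a constant, and then $u^-$ denotes $u$ without its last letter.

An \emph{edge} is a pair of letters $((\lambda,\sigma,c),(\lambda,\tau,c+1))$, where we require $(\sigma,\tau)\in\mathsf V$ if $\lambda=0$. We write $[f]$ for the set of words that end in the letter or constant $f$. For an edge $e=(f,f')$, let $[e]:=[f]\cup[f']$. For a letter $f$, let $[f]^-:=\{u^-\mid u\in[f]\}$.

Let $\to$ be the least relation on words such that $a_c\to a_{c+1}$ and, for every edge $(f,f')$ of level $\lambda$ and all words $uf$ and $vf'$,
\[
uf\to vf'\quad\text{if}\quad
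\begin{cases}
u\to v&\text{in case }\lambda=0,\\
u\to w\to v\text{ for some word }w&\text{in case }\lambda\ge1.
\end{cases}
\]
This relation preserves length and level, and increases the color by one. Two words $u,v$ are \emph{linked} if $u\to^jv$ or $v\to^ju$ for some $j\in\{0,1,2,3\}$. Since there are nine colors, their colors determine $j$ and, for $j>0$, the direction.

Let $d(u,v)\in\{0,\dots,4\}$ be the distance of the colors of $u$ and $v$ on the cycle $\mathbb Z_9$. If $u$ and $v$ have the same length and the same level $\lambda$, we define
\[
\delta(u,v):=2^\lambda\min\{d(u,v),3\}+
\begin{cases}0&\text{if $u,v$ are linked,}\\1&\text{otherwise.}\end{cases}
\]
We call the first summand the \emph{main part}. For all other pairs, $\delta(u,v):=\infty$. The distance to a set of words is the minimal distance to its members, and $\infty$ for the empty set.

\begin{lemma}\label{lem:metric}
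For all words $u,v,w$ and edges $e$:
\begin{itemize}
\item[(a)] $\delta(u,w)\le\delta(u,v)+\delta(v,w)$, and $\delta(u,v)=0$ iff $u=v$;
\item[(b)] if $u,v$ are proper, then $\delta(u^-,v^-)\le\delta(u,v)$;
\item[(c)] if $u,v$ are proper, then $\delta(u,v)\le\delta(u^-,v^-)+\delta(u,[e])+\delta(v,[e])$.
\end{itemize}
\end{lemma}

\begin{proof}
In each inequality, we may assume that the right side is finite. Then $u$ and $v$, and in (a) also $w$, have a common length and a common level~$\lambda$.

(a) Linked words of the same color are equal, which gives the second claim. The main part is an integer and satisfies the triangle inequality. A violation of the first claim thus requires that $u\neq v\neq w$, that $u,v$ and $v,w$ are linked, that $u,w$ are not linked, and that $\min\{d(u,w),3\}=d(u,v)+d(v,w)$. This equation forces the two links to have the same direction and total length at most~3. Then $u,w$ are linked, a contradiction.

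For (b) and (c), let $d:=d(u,v)$. If $\lambda=0$, then $u^-,v^-$ have the same colors as $u,v$. If $\lambda\ge1$, then the colors are doubled, so $d=0,1,2,3,4$ gives $d(u^-,v^-)=0,2,4,3,1$, respectively.

\emph{Case 1: $\lambda=0$ or $d\le1$.} The main parts of $\delta(u,v)$ and $\delta(u^-,v^-)$ agree. By the definition of $\to$, if $u,v$ are linked, then so are $u^-,v^-$. This proves~(b). For (c), it suffices to show that $u,v$ are linked whenever $u^-,v^-$ are linked and $u,v\in[e]$. If $u$ and $v$ end in the same letter, then $u^-$ and $v^-$ have the same color, so they are equal and $u=v$. Otherwise, we may assume that $u$ ends in the first letter of $e$ and $v$ in the second. The colors show that $u^-\to v^-$ if $\lambda=0$, and $u^-\to^2v^-$ if $\lambda\ge1$. Hence $u\to v$.

\emph{Case 2: $\lambda\ge1$ and $d\ge2$.} Here (b) follows from
\[
\delta(u^-,v^-)\le3\cdot2^{\lambda-1}+1\le2\cdot2^\lambda\le\delta(u,v).
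\]
The two colors of $e$ are adjacent, so $\delta(u,[e])+\delta(v,[e])\ge2^\lambda(d-1)$. For $d=2,3,4$, the right side of (c) is therefore at least $5$, $7$, $7$ times $2^{\lambda-1}$, respectively. The main part of $\delta(u,v)$ is $4$, $6$, $6$ times $2^{\lambda-1}$. As $2^{\lambda-1}\ge1$, this proves~(c).
\end{proof}

\paragraph{The KB.}
The query is $\Goal(a_0)$. The ABox consists of $r_2(a_0,b_0)$ and, for all $c\in\mathbb Z_9$,
\[
L_{a_c}(a_c),\qquad W_0(b_c),\qquad r_1(b_c,a_c),\qquad r_1(b_c,a_{c+1}).
\]
In the TBox, $f$ ranges over letters and constants $a_c$, $f'$ over letters, $e$ over edges, and $\tau$ over tiles. The number $m$ is fixed below.
\begin{gather}
L_f\sqsubseteq E_{f'}\ \text{ if $f'$ may follow $f$},\qquad E_{f'}\sqsubseteq\exists r.L_{f'},\qquad L_f\sqsubseteq U,\label{t1}\\
L_{f'}\sqsubseteq B_e\ \text{ if $f'$ occurs in $e$},\qquad U\sqsubseteq\atmost r.B_e,\label{t2}\\
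W_i\sqsubseteq W_i',\qquad W_i\sqcap W_i'\sqsubseteq W_{i+1}\qquad(0\le i\le m+k),\label{t3}\\
W_m\sqsubseteq\atmost r_1.U,\label{t4}\\
L_{(k,\tau_0,0)}\sqcap L_{(k,\tau,1)}\sqsubseteq\Goal,\qquad \exists r.\Goal\sqsubseteq\Goal,\label{t5}\\
\exists r_2.W_{m+k+1}\sqsubseteq\Goal.\label{t6}
\end{gather}
By \eqref{t3} and \eqref{t6}, the query is entailed. No constant $b_c$ ever occurs in an equality or below a function symbol. Hence $W_i$ is derivable only for these constants, and $W_i(b_c)$ has a unique tree-shaped proof. Its size $K_i$ satisfies $K_0=1$ and $K_{i+1}=2K_i+4$.

We call an application of~\eqref{t4} a \emph{toll}. In a tree-shaped proof, the premises $W_m(b_c)$ of different tolls have disjoint subproofs. A proof with $\kappa$ tolls thus has size at least $\kappa K_m$.

We denote the Skolem function of $E_f\sqsubseteq\exists r.L_f$ by the letter $f$ itself, so that every word can be read as a term. A proof may also create terms that are not words, by moving an $E_f$-atom with \EQ. To account for them, we map each term $t$ built on some $a_c$ to a word $\bar t$. Let $\overline{a_c}:=a_c$, and let $\overline{f(t)}:=uf$ for some $u\in[f]^-$ that minimizes $\delta(\bar t,u)$. If $[f]$ is empty, then $\overline{f(t)}$ is an arbitrary word.

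\begin{lemma}\label{lem:tolls}
Suppose that an atom in the following table has a tree-shaped proof with $\kappa$ tolls. Then the associated distance is at most~$\kappa$. In the case of $r(s,t)$, the word $\bar t$ is proper.
\begin{center}\upshape
\begin{tabular}{ll@{\qquad\quad}ll}
\toprule
Atom & Distance & Atom & Distance\\
\midrule
$s=t$ & $\delta(\bar s,\bar t)$ & $L_f(t)$ & $\delta(\bar t,[f])$\\
$r(s,t)$ & $\delta(\bar s,\bar t^{\,-})$ & $E_f(t)$ & $\delta(\bar t,[f]^-)$\\
$r_1(b_c,t)$ & $\delta(\bar t,\{a_c,a_{c+1}\})$ & $B_e(t)$ & $\delta(\bar t,[e])$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
We use induction on the proof. Facts have distance~0. Since the proof is a tree, it suffices to show that the distance of a conclusion is at most the sum of the distances of those premises that appear in the table, plus one in the case of a toll.

For $L_f\sqsubseteq E_{f'}$ and $L_{f'}\sqsubseteq B_e$, this follows from $[f]\subseteq[f']^-$ and $[f']\subseteq[e]$. Suppose that $E_f\sqsubseteq\exists r.L_f$ is applied to $E_f(t)$. This atom has finite distance, so $[f]$ is not empty. By the choice of $\overline{f(t)}$, the atom $r(t,f(t))$ has the same distance as $E_f(t)$, and $L_f(f(t))$ has distance~0.

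Suppose that \eqref{t2} yields $t=t'$ from $U(s)$, $r(s,t)$, $r(s,t')$, $B_e(t)$, and $B_e(t')$. By Lemma~\ref{lem:metric}(a), the distances of the two role atoms add up to at least $\delta(\bar t^{\,-},\overline{t'}^{\,-})$, and the claim follows from Lemma~\ref{lem:metric}(c). For a toll, it follows from Lemma~\ref{lem:metric}(a) and $\delta(a_c,a_{c+1})=1$.

Finally, consider \EQ. If it replaces one argument, we apply Lemma~\ref{lem:metric}(a). For the second argument of an $r$-atom, we also use Lemma~\ref{lem:metric}(b); the new word is proper because words at finite distance have the same length. Both arguments can only be replaced in an equality $t=t$, since $r(t,t)$ would have infinite distance. The conclusion then has distance~0.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Let $n:=(N+1)K_m-1$. We show that, for a suitable $m=O(k)$, there is a corridor iff $\Goal(a_0)$ has a proof of tree size at most~$n$. The KB and $n$ can then be computed in polynomial time.

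\emph{From a corridor to a small proof.} If there is a corridor, then there is one with $w=N$; call it~$\tau$. Reading colors modulo~9, we define for $0\le i\le N$ the words
\begin{align*}
u_i^0&:=a_i\,(0,\tau(i,N),i)\cdots(0,\tau(i,0),i),\\
u_i^\lambda&:=u_i^{\lambda-1}\,(\lambda,\tau(i,0),i/2^\lambda)\qquad\text{if $1\le\lambda\le k$ and $2^\lambda$ divides $i$.}
\end{align*}
They have length $O(N)$. The atoms over $L_f$, $U$, $B_e$, and $r$ that describe their prefixes have proofs of tree size $O(N)$ without tolls.

Let $uf$ and $vf'$ be such prefixes, where $(f,f')$ is an edge. From $u=v$ and $r(v,vf')$, we obtain $r(u,vf')$, and then $uf=vf'$ by~\eqref{t2}. This \emph{extension step} uses the equality $u=v$ once and needs $O(N)$ further vertices.

For $i<N$, one toll gives $a_i=a_{i+1}$, and $N+1$ extension steps give $u_i^0=u_{i+1}^0$. Now let $\lambda\ge1$, and let $i<N$ be divisible by $2^\lambda$. We combine
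\[
u_i^{\lambda-1}=u_{i+2^{\lambda-1}}^{\lambda-1}\qquad\text{and}\qquad u_{i+2^{\lambda-1}}^{\lambda-1}=u_{i+2^\lambda}^{\lambda-1}
\]
by \EQ, and one extension step gives $u_i^\lambda=u_{i+2^\lambda}^\lambda$. We arrive at $u_0^k=u_N^k$ with $N$ tolls and $O(N^2)$ extension steps.

This equality moves $L_{(k,\tau(N,0),1)}$ from $u_N^k$ to $u_0^k$, which ends in $(k,\tau_0,0)$. By~\eqref{t5}, we derive $\Goal(u_0^k)$ and propagate $\Goal$ to~$a_0$. Each equality is used once, so the tree size is at most $NK_m+c_0N^3$ for an absolute constant~$c_0$. We let $m$ be least with $K_m>c_0N^3$. Then $m=O(k)$, and the tree size is at most~$n$.

\emph{From a small proof to a corridor.} Consider a tree-shaped proof of size at most~$n$. It has at most $N$ tolls. It does not use~\eqref{t6}, since $K_{m+k+1}\ge2^{k+1}K_m>n$. Hence it applies the first rule in~\eqref{t5} to two atoms $L_{(k,\tau_0,0)}(t)$ and $L_{(k,\tau,1)}(t)$, whose subproofs are disjoint. By Lemmas~\ref{lem:tolls} and~\ref{lem:metric}(a), there are words $u\in[(k,\tau_0,0)]$ and $v\in[(k,\tau,1)]$ with $\delta(u,v)\le N$. The main part of $\delta(u,v)$ is already $2^k=N$. Therefore $u$ and $v$ are linked, which means that $u\to v$.

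Unfolding the definition of $\to$ through the $k$ positive levels doubles the number of steps each time. We obtain words $u_0\to u_1\to\dots\to u_N$ of level~0, where $u_0$ is $u$ without its last $k$ letters. As the tile is copied from each level to the next, $u_0$ ends in a letter with tile~$\tau_0$. All $u_i$ have the same length. Reading the tiles of $u_i$ backwards gives a row that respects $\mathsf H$ and ends in $\Theta_{\mathrm{end}}$. By the definition of $\to$ at level~0, consecutive rows respect~$\mathsf V$. These rows form a corridor.
\end{proof}

\end{document}
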